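\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inlaw}{\xrightarrow{(\dd)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
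\newtheorem{remark}[theorem]{Remark}

\title[How long does homogenization last?]{How long does homogenization last?\\ Infinite server queues in a\\ fast fractional environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an infinite server queue with arrival intensity $\lambda(t)\psi(Z_{t/\ep})$. Here $\lambda$ is periodic, $\psi$ is regular and bounded away from $0$ and $\infty$, and $Z$ solves an equation with regular dissipative drift and additive fractional noise of Hurst index $H$. On bounded time intervals, the queue is known to approach a homogenized $M_t/G_t/\infty$ queue as $\ep\to0$. We determine how long its annealed law stays close to the homogenized law in total variation. The answer is $\ep^{-1}$ for $H<3/4$. If a linear response coefficient does not vanish, it is $(\ep\log(1/\ep))^{-1}$ for $H=3/4$ and $\ep^{-(2-2H)/(2H-1)}$ for $H>3/4$. On these scales we find the limit of the likelihood ratio, and hence of the distance. The three limits come from a Poisson process of close pairs of arrivals, a Gaussian shift, and a mixed fractional Brownian motion. We also give a quenched version. For the fractional Ornstein--Uhlenbeck environment, we find the exponent of the horizon when the response coefficient vanishes.
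\end{abstract}

\maketitle

\section{Introduction}

The traffic offered to a service system often combines a daily cycle with random fluctuations on a much shorter time scale. It is convenient to replace the fluctuations by their mean, since the arrivals then form a Poisson process. Liu, Honnappa, Tindel and Yip \cite{LHTY} justified this for an infinite server queue with arrival intensity
\begin{equation}\label{eq:intensity}
\lambda(t)\,\psi(Z_{t/\ep}),\qquad t\ge0,
\end{equation}
where $Z$ is an ergodic environment. They showed that, on each fixed interval $[0,T]$ and for almost every $Z$, the number $N^\ep$ of busy servers converges in law as $\ep\to0$ to the state $N$ of an $M_t/G_t/\infty$ queue. However, a system which runs for many days gives small errors the time to add up.

Our objective is to find out how long the queue can be watched before any feature of its path reveals the environment. We thus study
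\begin{equation}\label{eq:Delta}
\Delta^\ep(T)=\sup_A\big|\PP(N^\ep|_{[0,T]}\in A)-\PP(N|_{[0,T]}\in A)\big|
\end{equation}
when $T$ grows as $\ep\to0$. The supremum runs over all measurable sets of paths. We work with the non-Markovian environment proposed in \cite[Remark 2.3]{LHTY}, namely a dissipative equation $\dd Z=b(Z)\dd u+\dd B$ driven by a fractional Brownian motion with Hurst index $H\in(0,1)$. We assume that $b$ and $\psi$ are $C^1$ and Lipschitz, that $\psi(Z)$ is not constant and is bounded away from $0$ and $\infty$, and that $\lambda$ is continuous, positive and periodic. The service laws are arbitrary. When $H\ge3/4$ we also assume that $\theta\ne0$, where $\theta$ is the first order response of the mean arrival rate to a constant added to $b$. This holds, for instance, in dimension one if $\psi'>0$.

Our main result, Theorem~\ref{thm:main}, states that $\Delta^\ep(T)\to0$ if and only if $T/T_\ep\to0$, and that $\Delta^\ep(T)\to1$ if and only if $T/T_\ep\to\infty$, where
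\begin{equation}\label{eq:Tep}
T_\ep=\begin{cases}\ep^{-1},&H<3/4,\\ (\ep\log(1/\ep))^{-1},&H=3/4,\\ \ep^{-(2-2H)/(2H-1)},&H>3/4.\end{cases}
\end{equation}
The theorem also gives the limit of the likelihood ratio at time $\tau T_\ep$, and so the exact limit of $\Delta^\ep(\tau T_\ep)$. For $H<3/4$, the limiting problem is to tell apart two Poisson processes, whose points are the gaps of order $\ep$ between arrivals. For $H>3/4$, it is to tell a mixed fractional Brownian motion from a Brownian motion. At $H=3/4$, gaps of all sizes contribute and the limit is a Gaussian shift.

This has two consequences for modeling. First, long range dependence appears as soon as $H>1/2$, but it does not change the order of the horizon until $H=3/4$. Second, the queue can reveal that an environment is present well before it feels which realization is present. Indeed, the quenched probability of any event which is chosen without knowledge of $Z$ is close to its annealed probability. This is true for all time if $H\le1/2$, and for $T\ll\ep^{-(2-2H)/(2H-1)}$ if $H>1/2$; see Proposition~\ref{prop:quenched}. For $H\le3/4$ this range extends far beyond $T_\ep$.

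The case $\theta=0$ is considered in Theorem~\ref{thm:rank}, for the fractional Ornstein--Uhlenbeck environment with $H>1/2$. If $\psi$ has Hermite rank $q$, the transition moves to $H=1-1/(4q)$. In that theorem we obtain the exponent of the horizon, but not the limit of the distance.

The proofs rest on a comparison principle, Corollary~\ref{cor:compare}. Suppose that the intensity of a Cox process is a Lipschitz function of a Gaussian element, whose covariance has bounded Hilbert--Schmidt norm and small operator norm. Then the law of the Cox process is determined, up to a small error in total variation, by the mean and covariance of the intensity. No mixing rate is involved. For $H\le3/4$ this allows us to cut a long range dependent environment into independent pieces. For $H>3/4$ the operator norm is not small, and we first condition on finitely many slow modes.

Earlier work on infinite server queues in fast environments mostly concerns fixed horizons or one-time distributions. Besides \cite{LHTY}, we mention the diffusion approximations of \cite{HvLM,LHTY2}, in which the arrival rate is also sent to infinity, and the first order corrections of Zheng, Honnappa and Glynn \cite{ZHG}. For Markov environments, \cite[Theorem 2]{ZHG} finds a positive limit for a total variation distance at fixed $T$. The density used there is not averaged over the environment. The quantity evaluated is therefore the mean of the quenched distance, in which the set $A$ may depend on $Z$, and it differs from \eqref{eq:Delta}.

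Stein's method gives general bounds for Poisson approximation of point processes \cite{BB}. See \cite{BG} for the counts of a Markov modulated process and \cite{Sch} for dependent thinnings. A bound which integrates the expected discrepancy between a process and its reduced Palm version is at least the $L^1$ norm of the covariance of the intensity. For $H>1/2$ and $\theta\neq0$, that norm has order $\ep^{2-2H}T^{2H}$. At $H=2/3$, for example, it is small only for $T\ll\ep^{-1/2}$, whereas the true horizon is $\ep^{-1}$. In our setting it is the $L^2$ norm which decides. For the same reason, our transition differs from the one between Brownian and Hermite limits for time integrals of $\psi(Z)$; see \cite{GL} and its references. The value $3/4$ is familiar from Cheridito's theorem \cite{Che} on the equivalence of mixed fractional Brownian motion to Brownian motion. That pair of Gaussian laws is our limit for $H>3/4$.

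Several ideas are borrowed. Detecting a fluctuating intensity from coincidences goes back to Hanbury Brown and Twiss \cite{HBT}. Computing the second moment of a mixture density from two independent copies is standard in testing theory \cite{IS}, and identifying a density by exhausting its second moment is the idea behind small subgraph conditioning \cite{Jan}. Our comparison principle comes from a central limit theorem for the inner product of two independent random vectors. Such theorems were studied for isotropic log-concave vectors by Jiang, Lee and Vempala \cite{JLV}. We prove the version that we need by Gaussian integration by parts, in the manner of \cite{Cha,NP}.

The paper is organized as follows. Section~\ref{sec:model} describes the model and computes the covariance of the intensity. Section~\ref{sec:LR} is devoted to the likelihood ratio and the comparison principle. The main theorem and its quenched version are proved in Section~\ref{sec:main}. Section~\ref{sec:ext} deals with higher Hermite rank and lists some open questions.

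\section{Basic Notation and Fractional Model}\label{sec:model}

We write $\PP,\E$ for the annealed probability and expectation, and $\PP_Z,\E_Z$ for their quenched versions, conditioned on $Z$. The letter $c$ denotes positive constants which depend only on the data of the model and may change from line to line. Unless otherwise stated, limits are taken as $\ep\to0$.

\subsection{Model for the random environment}

Let $B$ be a two-sided $\R^d$-valued process whose coordinates are independent standard fractional Brownian motions with index $H\in(0,1)$.

\begin{hypothesis}\label{hyp:Z}
The function $b:\R^d\to\R^d$ is $C^1$ with bounded derivative, and for some $a>0$ we have $\langle b(x)-b(y),x-y\rangle\le-a|x-y|^2$ for all $x,y$. The environment $Z$ is the stationary solution of $\dd Z_u=b(Z_u)\dd u+\dd B_u$.
\end{hypothesis}

The construction of $Z$ is recalled in Lemma~\ref{lem:rep}. For $b(x)=-x$ we get the fractional Ornstein--Uhlenbeck process $Y_u=\int_{-\infty}^ue^{s-u}\dd B_s$. Its coordinates are independent, with covariance $\rho$ and spectral density $c|x|^{1-2H}/(1+x^2)$. By \cite[Theorem 2.3]{CKM},
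\begin{equation}\label{eq:rho}
\rho(u)=H(2H-1)|u|^{2H-2}+O(|u|^{2H-4}),\qquad|u|\to\infty.
\end{equation}
Set $\varrho(u)=(1+|u|)^{2H-2}$ if $H\ne1/2$, and $\varrho(u)=(1+|u|)^{-2}$ if $H=1/2$. Then
\begin{equation}\label{eq:peetre}
|\rho(u+s'-s)|\le c\,\varrho(u)(1+|s|)^2(1+|s'|)^2,\qquad u,s,s'\in\R.
\end{equation}

\subsection{Model for the queue}

\begin{hypothesis}\label{hyp:queue}
The function $\psi$ is $C^1$ with bounded gradient, $0<\inf\psi\le\sup\psi<\infty$, and $\psi(Z_0)$ is not almost surely constant. The function $\lambda$ is continuous, positive and periodic. Under $\PP_Z$, the arrival times $\Gamma_i$ form a Poisson process on $\R_+$ with intensity \eqref{eq:intensity}. Given $Z$ and the arrivals, the service times $S_i$ are independent with laws $\nu(\Gamma_i,\cdot)$, where $\nu$ is any probability kernel from $\R_+$ to $(0,\infty)$.
\end{hypothesis}

Both hypotheses are in force throughout. The state of the queue is
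\[
N^\ep(t)=\#\{i:\Gamma_i\le t<\Gamma_i+S_i\}.
\]
Let $\bar\psi=\E\psi(Z_0)$, $\beta(t)=\bar\psi\lambda(t)$ and $\mu(\dd t)=\beta(t)\dd t$. The homogenized queue $N$ is defined in the same way as $N^\ep$, from Poisson arrivals with mean measure $\mu$. We write $\beta_1$ and $\beta_2$ for the averages of $\beta$ and $\beta^2$ over a period. The relative fluctuations of the intensity are described by
\[
\phi_u=\frac{\psi(Z_u)}{\bar\psi}-1,\qquad\Phi^\ep(t)=\phi_{t/\ep},\qquad C(u)=\E[\phi_0\phi_u].
\]
Finally, let $\pi_v$ be the stationary law obtained with the drift $b+v$, for $v\in\R^d$. The response coefficient is
\[
\theta=\nabla_v\log\int\psi\,\dd\pi_v\,\Big|_{v=0}.
\]

\subsection{Covariance of the intensity}

Let $\cY$ be the separable Banach space of continuous $y:\R_-\to\R^d$ with $|y_s|=o(|s|)$ at $-\infty$, with the norm $\sup_s|y_s|/(1+|s|)$. For a path $y$ defined on $\R$, write $y^{(u)}=(y_{u+s})_{s\le0}$. Almost surely $Y^{(u)}\in\cY$ for all $u$.

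\begin{lemma}\label{lem:rep}
There are a measure $k=c(\delta_0+e^{as}\dd s)$ on $\R_-$ and a $C^1$ function $f$ on $\cY$, with values in the range of $\psi/\bar\psi-1$, such that $\phi_u=f(Y^{(u)})$ and
\[
Df(y)h=\int g_s(y)\cdot h_s\,k(\dd s).
\]
Here $|g_s|\le1$ and each $g_s$ is continuous on $\cY$. Moreover $\theta=\int\E g_s(Y^{(0)})\,k(\dd s)$.
\end{lemma}

\begin{proof}
For $y\in\cY$ consider the equation $\dot x_s=b(x_s+y_s)+y_s$. By Hypothesis~\ref{hyp:Z}, two solutions with inputs $y,y'$ satisfy, almost everywhere,
\[
\tfrac{\dd}{\dd s}|x|\le-a|x|+c(1+|y|),\qquad\tfrac{\dd}{\dd s}|x-x'|\le-a|x-x'|+c|y-y'|.
\]
Hence the solutions started from $0$ at time $-n$ converge locally uniformly as $n\to\infty$, and their limit $x(y)$ is continuous in $y$. Put $z(y)=x(y)+y$. Since $\dd Y=-Y\dd u+\dd B$, the stationary solution in Hypothesis~\ref{hyp:Z} is $Z_u=z_0(Y^{(u)})$. We take $f=\psi(z_0)/\bar\psi-1$.

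Let $J_s$ be the propagator from time $s$ to time $0$ of the linear equation with coefficient $Db(z)$. It is continuous in $y$, and $|J_s|\le e^{as}$ by dissipativity. We differentiate the solution started at time $-n$ along a segment in $\cY$ and let $n\to\infty$. Dominated convergence gives
\[
Dz_0(y)h=h_0+\int_{-\infty}^0J_s\,(\mathrm{Id}+Db(z_s))\,h_s\,\dd s,
\]
and shows that this derivative is continuous in $y$. The assertions on $f$ follow. Finally, replacing $Y$ by $Y+v$ replaces the drift of $Z$ by $b+v$. Thus $\int\psi\,\dd\pi_v=\bar\psi(1+\E f(Y^{(0)}+v))$, which we differentiate at $v=0$.
\end{proof}

\begin{remark}
Since $\frac{\dd}{\dd s}J_s=-J_sDb(z_s)$, we have $\bar\psi\,\theta=\E\int_{-\infty}^0J_s^{\top}\nabla\psi(Z_0)\dd s$. In particular $\theta>0$ if $d=1$ and $\psi'>0$. For $b(x)=-x$ we get $\bar\psi\,\theta=\E\nabla\psi(Z_0)$.
\end{remark}

We shall use the Gaussian covariance identity. Let $X$ be a centered Gaussian element with covariance form $Q$, let $\tilde X$ be an independent copy, and set $X^r=rX+\sqrt{1-r^2}\tilde X$. For $C^1$ Lipschitz functions $F_1,F_2$,
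\begin{equation}\label{eq:covid}
\mathrm{Cov}(F_1(X),F_2(X))=\int_0^1\E\,Q\big(DF_1(X),DF_2(X^r)\big)\dd r.
\end{equation}

\begin{proposition}\label{prop:cov}
We have $|C|\le c\varrho$. If $H>1/2$, then $u^{2-2H}C(u)\to H(2H-1)|\theta|^2$ as $u\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:covid} and Lemma~\ref{lem:rep},
\[
C(u)=\int_0^1\dd r\iint\rho(u+s'-s)\,\E\big[g_s(Y^{(0)})\cdot g_{s'}((Y^r)^{(u)})\big]k(\dd s)k(\dd s').
\]
The bound follows from \eqref{eq:peetre}. The pair $(Y,Y^r)$ is a stationary Gaussian process whose correlations tend to zero, so it is mixing. Therefore the expectation above tends to $\E g_s(Y^{(0)})\cdot\E g_{s'}(Y^{(0)})$. We conclude by \eqref{eq:rho}, \eqref{eq:peetre} and dominated convergence.
\end{proof}

\section{Analysis of the likelihood ratio}\label{sec:LR}

\subsection{Likelihood ratio of $N^\ep$}

Let $\eta$ be a Poisson process with mean measure $\mu$. We write $\bE$ and $\|\cdot\|_p$ for the expectation and the $L^p$ norms with respect to $\eta$. The compensated single and double integrals are denoted by $\cI_1$ and $\cI_2$. Let $I$ be a bounded interval and let $h>-1$ be a bounded function on $I$. Then
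\[
\cE(h)=e^{-\int_Ih\,\dd\mu}\prod_{t\in\eta\cap I}(1+h(t))
\]
is the density of the Poisson process on $I$ with mean measure $(1+h)\mu$. We recall that, for symmetric kernels $K$ (see \cite{LP}),
\begin{equation}\label{eq:exp}
\bE[\cE(h)\cE(h')]=e^{\langle h,h'\rangle},\qquad\bE[\cE(h)\cI_2(K)]=\langle K,h\otimes h\rangle,\qquad\bE\,\cI_2(K)^2=2\langle K,K\rangle,
\end{equation}
where the inner products are those of $L^2(\mu)$ and $L^2(\mu\otimes\mu)$. We also have
\begin{equation}\label{eq:twoP}
\tfrac12\|\cE(h)-\cE(h')\|_1\le\min\Big\{\|h-h'\|_{L^1(\mu)},\ \big\|\sqrt{1+h}-\sqrt{1+h'}\big\|_{L^2(\mu)}\Big\}.
\end{equation}
The first bound comes from the natural coupling. The second holds because the Hellinger affinity of the two laws is $\exp(-\frac12\|\sqrt{1+h}-\sqrt{1+h'}\|_{L^2(\mu)}^2)$.

For a bounded random function $\Phi>-1$ on $I$, independent of $\eta$, let $L[\Phi]$ be the average of $\cE(\Phi)$ over $\Phi$. This is the density of the Cox process directed by $(1+\Phi)\mu$. By \eqref{eq:exp},
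\begin{equation}\label{eq:replica}
\bE\big[L[\Phi]L[\Psi]\big]=\E\,e^{\langle\Phi,\Psi\rangle},\qquad\text{with $\Phi$ and $\Psi$ independent.}
\end{equation}
We abbreviate $L^\ep(T)=L[\Phi^\ep|_{[0,T]}]$.

\begin{proposition}\label{prop:reduce}
The annealed law of $N^\ep|_{[0,T]}$ has a density with respect to the law of $N|_{[0,T]}$. It is $L^\ep(T)$, evaluated at the times of the upward jumps. In particular,
\[
\Delta^\ep(T)=\tfrac12\|L^\ep(T)-1\|_1=\bE(1-L^\ep(T))^+.
\]
\end{proposition}

\begin{proof}
The service times have the same conditional law in both systems, so the density of the marked arrival process is $L^\ep(T)$. Since $\mu$ has no atoms, Mecke's formula shows that almost surely no arrival coincides with a departure. The arrival times are thus the times of the upward jumps, and the density is a function of the path of the queue.
\end{proof}

\subsection{A comparison principle for Cox processes}

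In view of \eqref{eq:replica}, we need to understand inner products of independent random functions. We do so in the following class.

\begin{definition}
A random element $\Phi$ of a separable Hilbert space belongs to $\cG(\ell,\delta)$ if it has the law of $F(X)$, where $F$ is $1$-Lipschitz and $X$ is a centered Gaussian element of a separable Hilbert space whose covariance operator $Q$ satisfies $\|Q\|_{\op}\le\ell$ and $\|Q\|_{\HS}\le\delta$. The covariance operator of $\Phi$ is denoted by $\Sigma_\Phi$.
\end{definition}

\begin{proposition}\label{prop:inner}
Let $\Phi,\Psi\in\cG(\ell,\delta)$ be centered and independent. Put $\Xi=\langle\Phi,\Psi\rangle$ and $v=\E\Xi^2=\tr(\Sigma_\Phi\Sigma_\Psi)$. Then $\|\Sigma_\Phi\|_{\op}\le\ell$, $\|\Sigma_\Phi\|_{\HS}\le\delta$, and
\begin{align}
\E e^{t\Xi}&\le e^{7t^2\delta^2}&&\text{if }|t|\ell\le1/4,\label{eq:mgf}\\
\big|\E e^{it\Xi}-e^{-vt^2/2}\big|&\le\ell\,(\delta t^2+\delta^2|t|^3)&&\text{for all }t\in\R.\label{eq:clt}
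\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to finite dimension.} Truncate the eigenfunction expansion of $X$, project $F$ on a finite dimensional subspace, mollify and recenter. This approximates $\Phi$ in $L^2$, and we do the same for $\Psi$. By independence $\Xi$ is then approximated in $L^2$, and all the assertions pass to the limit. We may thus assume that $\Phi=F(W)$ and $\Psi=F'(W')$, where $W,W'$ are independent standard Gaussian vectors and $F,F'$ are smooth. Their Jacobians $A,A'$ satisfy at every point $\|A^\top A\|_{\op}\le\ell$ and $\|A^\top A\|_{\HS}\le\delta$, and likewise for $A'$. By the Cauchy--Schwarz inequality for the trace, all products $A(w)^\top A'(w')$ and $A(w')A(w)^\top$ obey the same two bounds.

\smallskip\noindent
\emph{Step 2: Exponential moments.} The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} states that $\E G(F(W))\le\E G(\frac\pi2A(W)\xi)$ when $G$ is convex, $F(W)$ is centered, and $\xi$ is an independent copy of $W$. The function $e^{t\langle x,y\rangle}$ is convex in each variable, so we may apply it twice. With $t'=\pi^2t/4$, and with $s_j$ the singular values of $A(W)^\top A'(W')$, we get
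\[
\E e^{t\Xi}\le\E\,e^{t'\langle A(W)\xi,A'(W')\xi'\rangle}=\E\prod_j(1-t'^2s_j^2)^{-1/2}.
\]
Here $t'^2\le7t^2$, $t'^2s_j^2\le1/2$ and $\sum_js_j^2\le\delta^2$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, this proves \eqref{eq:mgf}.

\smallskip\noindent
\emph{Step 3: Characteristic function.} Define the matrix $M=\int_0^1\E[A(W^r)\mid W]A(W)^\top\dd r$. Then $\|M\|_{\op}\le\ell$ and $\|M\|_{\HS}\le\delta$. By \eqref{eq:covid} we have $\E M=\Sigma_\Phi$, which gives the bounds on $\Sigma_\Phi$. They also hold for $\Sigma_\Psi$. Let $\chi(t)=\E e^{it\Xi}$. Applying \eqref{eq:covid} conditionally on $\Psi$ gives
\[
\chi'(t)=-t\,\E\big[e^{it\Xi}\langle\Psi,M\Psi\rangle\big].
\]
Put $V=\tr(M\Sigma_\Psi)$. This is a function of $W$, with $|V|\le\delta^2$ and $\E V=v$. The Gaussian Poincar\'e inequality in the variable $W'$ yields
\[
\E\big[(\langle\Psi,M\Psi\rangle-V)^2\mid W\big]\le\ell\,\tr\big((M+M^\top)^2\Sigma_\Psi\big)\le4\ell^2\delta^2.
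\]
Next, let $\chi_w(t)=\E e^{it\langle F(w),\Psi\rangle}$. Its derivative in $w$ along a unit vector $e$ has modulus at most $|t|\,\E|\langle A(w)e,\Psi\rangle|\le|t|\ell$. The Poincar\'e inequality in $W$, applied to the real and imaginary parts, gives $\E|\chi_W(t)-\chi(t)|^2\le2t^2\ell^2$. Hence
\[
\big|\E[e^{it\Xi}V]-v\chi(t)\big|=\big|\E[V(\chi_W(t)-\chi(t))]\big|\le2|t|\ell\delta^2.
\]
Altogether $|\chi'(t)+tv\chi(t)|\le2\ell(\delta|t|+\delta^2t^2)$. Integrating the derivative of $e^{vt^2/2}\chi(t)$ proves \eqref{eq:clt}.
\end{proof}

\begin{corollary}\label{cor:compare}
In the following statements, each random function is bounded and larger than $-1$, and is viewed as an element of $L^2(I,\mu)$ for a bounded interval $I$.

\smallskip\noindent
\emph{(i)} If $\Phi\in\cG(\delta,\delta)$ has mean $h$ and $1+h\ge c_0>0$, then $\|L[\Phi]-\cE(h)\|_1\le8\delta/c_0$.

\smallskip\noindent
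\emph{(ii)} Let $\Phi_n,\Psi_n\in\cG(\ell_n,\delta)$ be centered, on an interval which may depend on $n$, and suppose that $\ell_n\to0$. Then
\[
\bE\big[L[\Phi_n]L[\Psi_n]\big]-\exp\big(\tfrac12\tr(\Sigma_{\Phi_n}\Sigma_{\Psi_n})\big)\to0.
\]
If in addition $\|\Sigma_{\Phi_n}-\Sigma_{\Psi_n}\|_{\HS}\to0$, then $\|L[\Phi_n]-L[\Psi_n]\|_2\to0$.
\end{corollary}

\begin{proof}
For (i), take $(1+h)\mu$ as the reference measure. The relative fluctuation of the intensity becomes $(\Phi-h)/(1+h)$. It is centered, and in $L^2((1+h)\mu)$ it belongs to $\cG(\delta',\delta')$ with $\delta'=\delta/c_0$. If $\delta'\le1/4$, then \eqref{eq:replica} and \eqref{eq:mgf} bound the $L^1$ distance by $(e^{7\delta'^2}-1)^{1/2}\le8\delta'$. Otherwise the claim is trivial.

For (ii), pass to a subsequence along which $\tr(\Sigma_{\Phi_n}\Sigma_{\Psi_n})$ has a limit $v$. By \eqref{eq:clt}, the inner product of independent copies converges in law to $\mathcal N(0,v)$. Its exponential is uniformly integrable by \eqref{eq:mgf} with $t=2$. Now \eqref{eq:replica} gives the first assertion. The second follows by expanding the square.
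\end{proof}

\subsection{Estimates for $\Phi^\ep$}

\begin{lemma}\label{lem:class}
If $I$ has length $T$, then $\Phi^\ep|_I\in\cG(\ell_\ep(T),\delta_\ep(T))$, where
\[
\ell_\ep(T)=c\int_0^T\varrho(t/\ep)\,\dd t,\qquad\delta_\ep(T)^2=c\,T\int_0^T\varrho(t/\ep)^2\,\dd t.
\]
If $H\le3/4$ and $\tau$ is fixed, then $\ell_\ep(\tau T_\ep)\to0$ and $\delta_\ep(\tau T_\ep)=O(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rep} and the Cauchy--Schwarz inequality, any two paths $y,y'$ satisfy
\begin{equation}\label{eq:lip}
\int_I\big|f(y^{(t/\ep)})-f(y'^{(t/\ep)})\big|^2\mu(\dd t)\le c\int_I\int\big|y_{t/\ep+s}-y'_{t/\ep+s}\big|^2k(\dd s)\,\dd t.
\end{equation}
Thus $\Phi^\ep|_I$ is a $c$-Lipschitz function of the Gaussian element $(t,s)\mapsto Y_{t/\ep+s}$ of the space $L^2(I\times\R_-,\dd t\otimes k;\R^d)$. The function is at first defined on a linear subspace. We extend it by continuity and orthogonal projection. By \eqref{eq:peetre}, the covariance kernel of this Gaussian element is bounded by $c\varrho((t-t')/\ep)(1+|s|)^2(1+|s'|)^2$. Young's inequality bounds its operator norm, and direct integration bounds its Hilbert--Schmidt norm. Finally, $\ell_\ep(\tau T_\ep)$ is $O(\ep^{\min\{1,3-4H\}})$ for $H<3/4$ and $O((\log(1/\ep))^{-1/2})$ for $H=3/4$. The bound on $\delta_\ep(\tau T_\ep)$ follows from \eqref{eq:Tep}.
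\end{proof}

\section{Homogenized Process on Long Horizons}\label{sec:main}

We now identify the limit in law of $L^\ep(\tau T_\ep)$. We repeatedly use the standard fact that convergence in law can be proved through approximations whose errors are small in probability \cite[Theorem 3.2]{Bil}.

\subsection{Limit of the likelihood ratio for $H\le3/4$}

The limit is built from a centered L\'evy process $R$ with variance $\sigma^2\tau$ at time $\tau$. If $H<3/4$, then $C\in L^2(\R)$. We let $\Pi$ be a Poisson process on $\R_+^2$ with constant intensity $\beta_2$, and set
\begin{equation}\label{eq:R1}
R_\tau=\int_{[0,\tau]\times\R_+}C(u)\,\big(\Pi(\dd x,\dd u)-\beta_2\,\dd x\,\dd u\big),\qquad\sigma^2=\beta_2\int_0^\infty C(u)^2\dd u.
\end{equation}
If $H=3/4$, we assume that $\theta\ne0$, let $W$ be a standard Brownian motion, and set
\begin{equation}\label{eq:R2}
R_\tau=\sigma W_\tau,\qquad\sigma^2=\tfrac9{64}\,|\theta|^4\,(\beta_2+\beta_1^2).
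\end{equation}
In both cases $L_\tau$ denotes the stochastic exponential of $R$, that is, $L_\tau=1+\int_0^\tau L_{x-}\dd R_x$. We begin with the statistic which counts pairs of arrivals. Write $C_\ep(s,t)=C((t-s)/\ep)$.

\begin{lemma}\label{lem:pairs}
Let $I=I_\ep\subset\R_+$ be an interval of length $\tau T_\ep$, and let $U=\frac12\cI_2(C_\ep\mathbf 1_{I\times I})$. Then $\bE U^2\to\sigma^2\tau$ and $U\inlaw R_\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: The variance.} Let $p(r)$ be the average of $t\mapsto\beta(t)\beta(t+r)$ over a period. The function $p$ is continuous and periodic, $p(0)=\beta_2$, and the average of $p$ is $\beta_1^2$. By \eqref{eq:exp},
\[
\bE U^2=\int_0^{|I|}C(r/\ep)^2\big[(|I|-r)p(r)+O(1)\big]\dd r.
\]
For $H<3/4$, substitute $r=\ep u$ and use dominated convergence. For $H=3/4$, Proposition~\ref{prop:cov} gives $uC(u)^2\to\frac9{64}|\theta|^4$. The terms $-rp(r)+O(1)$ contribute $O(\ep|I|+\ep\log(1/\ep))=o(1)$, so that
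\[
\bE U^2=\tfrac9{64}|\theta|^4\,\frac{\tau}{\log(1/\ep)}\int_\ep^{|I|}p(r)\frac{\dd r}r+o(1).
\]
The integral over $[\ep,1]$ is asymptotic to $\beta_2\log(1/\ep)$. The integral over $[1,|I|]$ is asymptotic to $\beta_1^2\log|I|$, and $\log|I|\sim\log(1/\ep)$. This gives the limit $\sigma^2\tau$.

\smallskip\noindent
\emph{Step 2: The law for $H<3/4$.} For an even function $G\in L^2(\R)$, let $U(G)$ be defined like $U$, with $G$ in place of $C$. Then $\bE U(G)^2\le c\tau\|G\|_{L^2}^2$, and the integral in \eqref{eq:R1} obeys the same bound. It is therefore enough to treat a step function $G$ supported in $[-u_0,u_0]$. With $m(s)=\int_IG((t-s)/\ep)\mu(\dd t)=O(\ep)$, we have
\[
U(G)=\sum_{s<t\text{ in }\eta\cap I}G\Big(\frac{t-s}\ep\Big)-\cI_1(m\mathbf 1_I)-\frac12\int_Im\,\dd\mu.
\]
The second term has variance $O(\ep)$. As in Step 1, $\frac12\int_Im\,\dd\mu\to\tau\beta_2\int_0^\infty G$.

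To treat the sum, cut $I$ into equal cells with length of order $\ep^{2/3}$. The expected number of cells with at least three points is $O(\ep^{1/3})$. So is the expected number of pairs within distance $u_0\ep$ which lie in different cells. We may thus keep only the cells with exactly two points. Cells are independent, and each contributes with a probability which tends to zero uniformly. For an interval $J\subset[0,u_0]$, the expected number of such cells whose gap lies in $\ep J$ tends to $\tau\beta_2|J|$. By the law of small numbers, the rescaled gaps in $[0,u_0]$ converge to a Poisson process with intensity $\tau\beta_2$. This proves the claim.

\smallskip\noindent
\emph{Step 3: The law for $H=3/4$.} We use the theorem of Peccati and Taqqu \cite[Theorem 2]{PT}. Let $K$ run through a sequence of bounded symmetric kernels with bounded supports, and suppose that the variance of $\cI_2(K)$ has a positive limit. Then $\cI_2(K)$ is asymptotically normal with this limiting variance, provided that
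\[
\iint K^4\,\dd\mu\,\dd\mu,\qquad\int\Big(\int K(s,t)^2\mu(\dd s)\Big)^2\mu(\dd t),\qquad\|K\circ K\|_{\HS}
\]
all tend to zero. Here $\circ$ is the composition of operators on $L^2(\mu)$. For $K=\frac12C_\ep\mathbf 1_{I\times I}$, the first quantity is $O(\ep T_\ep)$ and the second is $O(T_\ep\ep^2\log^2\ep)$. The third is at most $\ell_\ep(|I|)\delta_\ep(|I|)$, by Proposition~\ref{prop:inner}. By \eqref{eq:Tep} and Lemma~\ref{lem:class}, all three tend to zero.
\end{proof}

\begin{proposition}\label{prop:low}
Let $H<3/4$, or let $H=3/4$ and $\theta\ne0$. Then $L^\ep(\tau T_\ep)\inlaw L_\tau$ for every $\tau>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: Independent blocks.} Fix an integer $m$ and divide $[0,\tau T_\ep]$ into equal intervals $I_1,\dots,I_m$. Let $\Psi^\ep$ be obtained by joining independent copies of $\Phi^\ep|_{I_1},\dots,\Phi^\ep|_{I_m}$. By Lemma~\ref{lem:class}, both $\Phi^\ep$ and $\Psi^\ep$ belong to $\cG(o(1),O(1))$ on $[0,\tau T_\ep]$. The covariance kernel of $\Psi^\ep$ is the restriction of $C_\ep$ to $\bigcup_jI_j\times I_j$. Hence Lemma~\ref{lem:pairs} gives
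\[
\|\Sigma_{\Phi^\ep}-\Sigma_{\Psi^\ep}\|_{\HS}^2=\|\Sigma_{\Phi^\ep}\|_{\HS}^2-\|\Sigma_{\Psi^\ep}\|_{\HS}^2\longrightarrow2\sigma^2\tau-m\cdot\frac{2\sigma^2\tau}m=0.
\]
Put $L^\ep_j=L[\Phi^\ep|_{I_j}]$, so that $L[\Psi^\ep]=\prod_jL^\ep_j$. Corollary~\ref{cor:compare}(ii) yields
\[
\Big\|L^\ep(\tau T_\ep)-\prod_jL^\ep_j\Big\|_2\to0,\qquad\bE(L^\ep_j)^2\to e^{\sigma^2\tau/m}.
\]

\smallskip\noindent
\emph{Step 2: Reduction to pairs.} Let $U_j$ be the statistic of Lemma~\ref{lem:pairs} for the interval $I_j$. The pairs $(L^\ep_j,U_j)$ are independent, and $\bE[L^\ep_j(1+U_j)]=1+\bE U_j^2$ by \eqref{eq:exp}. Therefore
\begin{equation}\label{eq:defect}
\Big\|\prod_jL^\ep_j-\prod_j(1+U_j)\Big\|_2^2=\prod_j\bE(L^\ep_j)^2-\prod_j(1+\bE U_j^2)\longrightarrow e^{\sigma^2\tau}-\Big(1+\frac{\sigma^2\tau}m\Big)^m.
\end{equation}
By Lemma~\ref{lem:pairs}, $\prod_j(1+U_j)$ converges in law to $P_m=\prod_j(1+R_{j\tau/m}-R_{(j-1)\tau/m})$.

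The stochastic exponential also factorizes into independent terms over the $m$ intervals, and it satisfies $\E L_x^2=e^{\sigma^2x}$ and $\E[L_x(1+R_x)]=1+\sigma^2x$. So $\E(L_\tau-P_m)^2$ is equal to the limit in \eqref{eq:defect}. This tends to zero as $m\to\infty$, which completes the proof.
\end{proof}

\subsection{Limit of the likelihood ratio for $H>3/4$}

Fix $\tau>0$ and let $K(x)=H(2H-1)|x|^{2H-2}$. Since $H>3/4$, the operator on $L^2[0,\tau]$ with kernel $K(x-x')$ is Hilbert--Schmidt. It is positive and injective, because $K$ has a positive Fourier transform. Let $(e_j)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\omega_j>0$. With independent standard normal variables $w_j$, set
\begin{equation}\label{eq:L3}
L_\tau=\prod_{j\ge1}\frac1{\sqrt{1+v_j}}\exp\Big(\frac{v_jw_j^2}{2(1+v_j)}\Big),\qquad v_j=\beta_1|\theta|^2\omega_j.
\end{equation}
As $\sum_jv_j^2<\infty$, Kakutani's theorem shows that the product converges in $L^1$ to a positive limit. This limit is the density of $\bigotimes_j\mathcal N(0,1+v_j)$ with respect to $\bigotimes_j\mathcal N(0,1)$. Now $K$ is the covariance of fractional noise. Hence $L_\tau$ is also the density on $[0,\tau]$ of the law of $W+\sqrt{\beta_1}|\theta|B^H$ with respect to that of $W$, where $W$ and $B^H$ are independent scalar Brownian and fractional Brownian motions.

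\begin{proposition}\label{prop:high}
If $H>3/4$, then $L^\ep(\tau T_\ep)\inlaw L_\tau$ for every $\tau>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: The slow modes.} Put $n=T_\ep/\ep$, so that $T_\ep=n^{2-2H}$. Each coordinate of $x\mapsto T_\ep^{1/2}Y_{nx}$ has covariance $K_n(x)=T_\ep\rho(nx)$. By \eqref{eq:rho}, we have $|K_n|\le cK$ and $K_n\to K$ in $L^2_{\rm loc}(\R)$. The functions $K_ne_j(x)=\int_0^\tau K_n(x-x')e_j(x')\dd x'$ are therefore continuous on $\R$ and bounded uniformly in $n$. They converge locally uniformly to $\omega_je_j$, where $e_j$ is extended continuously to $\R$ by the eigenvalue equation.

Fix $m$ and define $\xi=(\xi_1,\dots,\xi_m)\in(\R^d)^m$ by
\[
\xi_j=T_\ep^{1/2}\int_0^\tau Y_{nx}\,e_j(x)\,\dd x.
\]
The covariance matrix of $\xi$ converges to that of $\mathfrak g_m=\bigotimes_{j\le m}\mathcal N(0,\omega_j\mathrm{Id})$, so its law converges to $\mathfrak g_m$ in total variation. Gaussian regression gives
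\[
Y_u=Y_u^\perp+T_\ep^{-1/2}\sum_{j\le m}e_{j,n}(u/n)\,\xi_j,
\]
where $Y^\perp$ is independent of $\xi$. The functions $e_{j,n}$ are continuous, are bounded on $\R$ uniformly for large $n$, and converge locally uniformly to $e_j$. Conditionally on $\xi=\zeta$, the process $Y$ has the law of
\[
Y^\zeta_u=Y_u+T_\ep^{-1/2}\sum_{j\le m}e_{j,n}(u/n)(\zeta_j-\xi_j).
\]
For $t\in[0,\tau T_\ep]$ let $\Phi^\zeta(t)=f((Y^\zeta)^{(t/\ep)})$ and $h^\zeta(t)=\E\Phi^\zeta(t)$. Then
\[
L^\ep(\tau T_\ep)=\int L[\Phi^\zeta]\,\PP(\xi\in\dd\zeta).
\]

\smallskip\noindent
\emph{Step 2: Averaging out the other modes.} Each coordinate of $x\mapsto T_\ep^{1/2}Y^\perp_{nx}$ has covariance
\[
K_n^\perp(x,x')=K_n(x-x')-\sum_{j\le m}e_{j,n}(x)K_ne_j(x').
\]
Since $Y^\zeta-Y^\perp$ is deterministic, \eqref{eq:lip} shows that $\Phi^\zeta\in\cG(\delta,\delta)$ with
\[
\delta^2=c\iint k(\dd s)k(\dd s')\int_0^\tau\!\!\int_0^\tau K_n^\perp\Big(x+\frac sn,x'+\frac{s'}n\Big)^2\dd x\,\dd x'.
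\]
The constant $c$ depends neither on $m$ nor on $\zeta$. The inner double integral is bounded uniformly in $s$, $s'$ and large $n$. For fixed $s,s'$ it tends to $\sum_{j>m}\omega_j^2$, because translations are continuous in $L^2_{\rm loc}$. Moreover $1+h^\zeta\ge\inf\psi/\bar\psi$. Corollary~\ref{cor:compare}(i) now gives
\begin{equation}\label{eq:modes}
\limsup_{\ep\to0}\Big\|L^\ep(\tau T_\ep)-\int\cE(h^\zeta)\,\mathfrak g_m(\dd\zeta)\Big\|_1\le c\Big(\sum_{j>m}\omega_j^2\Big)^{1/2}.
\end{equation}

\smallskip\noindent
\emph{Step 3: Linear response.} Fix $\zeta$ and $x\in[0,\tau]$. For $r\in[0,1]$ let $y_r=((1-r)Y+rY^\zeta)^{(nx)}$. Since $\E f(Y^{(nx)})=0$, Lemma~\ref{lem:rep} gives
\[
T_\ep^{1/2}h^\zeta(T_\ep x)=\sum_{j\le m}\int_0^1\dd r\int e_{j,n}\Big(x+\frac sn\Big)\,\E\big[g_s(y_r)\cdot(\zeta_j-\xi_j)\big]\,k(\dd s).
\]
This expression is bounded uniformly in $x$ and small $\ep$. The distances in $\cY$ from $y_r$ and from $(Y^\perp)^{(nx)}$ to $Y^{(nx)}$ tend to zero in probability, and $Y^{(nx)}$ has the law of $Y^{(0)}$. As $Y^\perp$ is independent of $\xi$, the law of $(y_r,\xi)$ converges to the product of the law of $Y^{(0)}$ and $\mathfrak g_m$. The function $g_s$ is bounded and continuous, and $\xi$ is bounded in $L^2$. So the expectation above tends to $\E g_s(Y^{(0)})\cdot\zeta_j$. We obtain the bounded pointwise convergence
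\begin{equation}\label{eq:response}
T_\ep^{1/2}h^\zeta(T_\ep x)\longrightarrow\sum_{j\le m}(\theta\cdot\zeta_j)\,e_j(x).
\end{equation}

\smallskip\noindent
\emph{Step 4: Conclusion.} Let $\hat e_j(t)=(\beta_1T_\ep)^{-1/2}e_j(t/T_\ep)$ on $[0,\tau T_\ep]$. These functions tend to zero uniformly. By periodicity of $\beta$, they are asymptotically orthonormal in $L^2(\mu)$. Hence $(\cI_1(\hat e_j))_{j\le m}$ converges in law to $(w_j)_{j\le m}$. Put $a_j=\sqrt{\beta_1}\,\theta\cdot\zeta_j$. By \eqref{eq:response}, we have $h^\zeta-\sum_ja_j\hat e_j\to0$ in $L^2(\mu)$ and $h^\zeta\to0$ uniformly. Consequently
\[
\log\cE(h^\zeta)=\cI_1\big(\log(1+h^\zeta)\big)+\int\big(\log(1+h^\zeta)-h^\zeta\big)\dd\mu=\sum_{j\le m}\Big(a_j\cI_1(\hat e_j)-\frac{a_j^2}2\Big)+o(1)
\]
in probability.

Along any sequence $\ep\to0$, Skorokhod's representation lets us choose copies of $\eta$ on one probability space so that $\cI_1(\hat e_j)\to w_j$ almost surely for $j\le m$. For each $\zeta$, the variable $\cE(h^\zeta)$ then converges in probability to $\exp\sum_j(a_jw_j-a_j^2/2)$. These variables are nonnegative with mean one, so the convergence holds in $L^1$. We may integrate it in $\zeta$, because the $L^1$ distances are at most $2$. Under $\mathfrak g_m$ the $a_j$ are independent with laws $\mathcal N(0,v_j)$. Thus $\int\cE(h^\zeta)\mathfrak g_m(\dd\zeta)$ converges in law to the product of the first $m$ factors in \eqref{eq:L3}. We finish by letting $m\to\infty$ and using \eqref{eq:modes}.
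\end{proof}

\subsection{The homogenization horizon}

We can now state our main result.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:Z} and~\ref{hyp:queue}. If $H\ge3/4$, assume also that $\theta\ne0$. Let $T_\ep$ be given by \eqref{eq:Tep}, and let $\tau>0$. Then, under the law of $N$, the annealed likelihood ratio of $N^\ep$ to $N$ on $[0,\tau T_\ep]$ converges in distribution to $L_\tau$. Moreover
\[
\lim_{\ep\to0}\Delta^\ep(\tau T_\ep)=D(\tau)\in(0,1),
\]
where $D(\tau)$ is the total variation distance between the following two laws.

\smallskip\noindent
\emph{(i)} For $H<3/4$: the Poisson processes on $\R_+$ with intensities $\tau\beta_2(1+C(u))$ and $\tau\beta_2$.

\smallskip\noindent
\emph{(ii)} For $H=3/4$: the normal laws $\mathcal N\big(\frac38|\theta|^2\sqrt{(\beta_2+\beta_1^2)\tau},\,1\big)$ and $\mathcal N(0,1)$.

\smallskip\noindent
\emph{(iii)} For $H>3/4$: the laws of $W+\sqrt{\beta_1}\,|\theta|\,B^H$ and $W$ on $[0,\tau]$.

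\smallskip\noindent
For any horizon $T=T(\ep)$, we have $\Delta^\ep(T)\to0$ if and only if $T/T_\ep\to0$, and $\Delta^\ep(T)\to1$ if and only if $T/T_\ep\to\infty$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:reduce}, \ref{prop:low} and~\ref{prop:high} give the convergence in distribution. They also give $\Delta^\ep(\tau T_\ep)\to\E(1-L_\tau)^+$, since $(1-x)^+$ is bounded and continuous on $\R_+$. In each case $L_\tau$ is the likelihood ratio of the stated pair of laws. For (iii) this was seen after \eqref{eq:L3}. For (ii) we have $L_\tau=\exp(\sigma W_\tau-\sigma^2\tau/2)$. For (i), $L_\tau$ is the $L^2$ limit as $u_0\to\infty$ of the Poisson densities
\[
e^{-\tau\beta_2\int_0^{u_0}C}\prod_{(x,u)\in\Pi,\ x\le\tau,\ u\le u_0}(1+C(u)),
\]
and it is positive because $\inf C>-1$. In all cases $L_\tau$ is positive and not constant, so $0<D(\tau)<1$.

The Hellinger affinities $\E\sqrt{L_\tau}$ are respectively
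\[
\exp\Big(-\frac{\tau\beta_2}2\int_0^\infty\big(\sqrt{1+C}-1\big)^2\Big),\qquad e^{-\sigma^2\tau/8},\qquad\prod_j\Big(1-\frac{v_j^2}{(2+v_j)^2}\Big)^{1/4}.
\]
By scaling, $v_j$ is proportional to $\tau^{2H-1}$. So each affinity tends to $1$ as $\tau\to0$ and to $0$ as $\tau\to\infty$. It follows that $D(0+)=0$ and $D(\infty)=1$. The last assertion now follows because $\Delta^\ep(T)$ is nondecreasing in $T$.
\end{proof}

\begin{remark}
The daily cycle acts differently in the three regimes. For $H<3/4$ it enters through $\beta_2$, so at a given mean load a peaked cycle makes the environment visible sooner. For $H>3/4$ only the mean load $\beta_1$ matters. At $H=3/4$, the term $\beta_2$ comes from pairs of arrivals less than a period apart, and the term $\beta_1^2$ from the other pairs.
\end{remark}

\begin{remark}
The stationary start is not essential. Another solution $Z'$ driven by the same noise satisfies $|Z'_u-Z_u|\le e^{-au}|Z'_0-Z_0|$. By \eqref{eq:twoP}, the two quenched laws are within $c\,\ep|Z_0'-Z_0|$ in total variation on every horizon. Theorem~\ref{thm:main} therefore holds also for a deterministic initial point, as in \cite{LHTY}.
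\end{remark}

\subsection{Quenched description and associated processes}

The distance \eqref{eq:Delta} is annealed. We now show that it also governs the behavior of a given observable in a single realization of the environment. By an \emph{observable} on $[0,T]$ we mean a measurable function $G$ of the path on $[0,T]$, with values in $[0,1]$. It may depend on $\ep$, but not on $Z$.

\begin{proposition}\label{prop:quenched}
For every observable $G$ on $[0,T]$ and every $x>0$,
\begin{equation}\label{eq:conc}
\PP\big(|\E_ZG(N^\ep)-\E G(N^\ep)|>x\big)\le\begin{cases}2\exp(-cx^2/\ep),&H\le1/2,\\[2pt] 2\exp\big(-cx^2\ep^{2H-2}T^{1-2H}\big),&H>1/2.\end{cases}
\end{equation}
For $H\le1/2$ one may take $T=\infty$. If $H>1/2$ and $\theta\ne0$, then concentration fails at $T=\ep^{-(2-2H)/(2H-1)}$: there are observables for which $\liminf\mathrm{Var}(\E_ZG(N^\ep))>0$.
\end{proposition}

\begin{proof}
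By the second bound in \eqref{eq:twoP}, and since $\inf\psi>0$, the variable $\E_ZG(N^\ep)$ is a $c$-Lipschitz function of $\Phi^\ep\in L^2([0,T],\mu)$. Lemma~\ref{lem:class} and Gaussian concentration bound the probability in \eqref{eq:conc} by $2\exp(-cx^2/\ell_\ep(T))$, which is the claim. For $T=\infty$, approximate $G$ in $L^1$ of the annealed law by observables on bounded intervals.

For the last assertion, put $m=\mu([0,T])$ and $\Lambda=m^{-1/2}\int_0^T\Phi^\ep\dd\mu$. Proposition~\ref{prop:cov} and the periodicity of $\beta$ give $\E\Lambda^2\to\beta_1|\theta|^2$. Since $\ell_\ep(T)=O(1)$, the centered variables $\Lambda$ are uniformly subgaussian. So their laws are tight and no limit point is degenerate. Under $\PP_Z$, the number of arrivals in $[0,T]$ is Poisson with mean $m+\sqrt m\,\Lambda$. The quenched probability that it exceeds $m$ is thus the standard normal distribution function at $\Lambda$, up to an error which tends to zero in probability. Its variance stays bounded away from zero.
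\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let
\[
\Delta^\ep_{\rm qu}(T)=\sup_G\E\big|\E_ZG(N^\ep)-\E G(N)\big|,
\]
where $G$ runs over the observables on $[0,T]$. Then $\Delta^\ep_{\rm qu}(T)\to0$ if and only if $T/T_\ep\to0$. If $H\le3/4$, then $\Delta^\ep_{\rm qu}(\tau T_\ep)\to D(\tau)$.
\end{corollary}

\begin{proof}
Jensen's inequality and the previous proof give $\Delta^\ep(T)\le\Delta^\ep_{\rm qu}(T)\le\Delta^\ep(T)+c\,\ell_\ep(T)^{1/2}$. The last term tends to zero if $T=o(T_\ep)$. If $H\le3/4$, it also does so for $T=\tau T_\ep$.
\end{proof}

\begin{remark}
Two further processes are studied in \cite{LHTY}. The first is the accumulated input $A^\ep(t)=\int_0^tN^\ep(s)\dd s$. It determines $N^\ep$, so Theorem~\ref{thm:main} applies to it without change. The second is the storage process, obtained by reflecting $A^\ep(t)-rt$ at zero. It is a function of $N^\ep$, so its distance to the homogenized storage process is at most $\Delta^\ep(T)$. Equality holds if $0<r<1$. Indeed, its right derivative is then $N^\ep-r>0$ when $N^\ep\ge1$ and is nonpositive otherwise, so it determines $N^\ep$.
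\end{remark}

\section{Extensions and Conclusions}\label{sec:ext}

\subsection{Extension to higher Hermite rank}

A symmetry may force $\theta=0$, as happens when $b(x)=-x$ and $\psi$ is even. We now take $Z=Y$ and $H>1/2$, and allow any $\psi$ as in Hypothesis~\ref{hyp:queue}. Put $f_0=\psi/\bar\psi-1$ and $\gamma=2-2H$. Let $q\ge1$ be the Hermite rank of $f_0$ for the law of $Y_0$. Equivalently, $q$ is the order to which $v\mapsto\E f_0(Y_0+v)$ vanishes at the origin. Thus $\theta\ne0$ exactly when $q=1$.

\begin{theorem}\label{thm:rank}
Let $b(x)=-x$ and $H>1/2$, and assume Hypothesis~\ref{hyp:queue}. Put $\chi=\min\{q\gamma,1/2\}$. Then, for $\alpha>0$,
\[
\lim_{\ep\to0}\Delta^\ep(\ep^{-\alpha})=\begin{cases}0,&\alpha<\chi/(1-\chi),\\1,&\alpha>\chi/(1-\chi).\end{cases}
\]
In particular, the critical exponent equals $1$ if and only if $H\le1-1/(4q)$.
\end{theorem}

\begin{proof}
Write $T=\ep^{-\alpha}$. For the first limit we average out the environment one frequency band at a time.

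\smallskip\noindent
\emph{Step 1: Decomposition into bands.} Let $J=\lceil\log_2(T/\ep)\rceil$. Write $Y=V^0+\dots+V^J$ as a sum of independent stationary Gaussian processes, by splitting the spectral measure. The process $V^0$ carries the frequencies of modulus larger than $1$. For $0<j<J$, the process $V^j$ carries those of modulus in $(2^{-j},2^{1-j}]$, and $V^J$ carries the rest. Put $X^j=V^j+\dots+V^J$ and $X^{J+1}=0$.

The spectral density is at most $c|x|^{\gamma-1}$. Hence the coordinates of $X^j$ have variance $s_j^2\le c2^{-j\gamma}$. Let $Q_j$ be the covariance operator of $t\mapsto V^j_{t/\ep}$ on $L^2([0,T];\R^d)$. Then
\begin{equation}\label{eq:band}
\|Q_j\|_{\HS}^2\le c\,T\ep\,2^{j(1-2\gamma)},\qquad0\le j\le J.
\end{equation}
For $j<J$ this follows from Plancherel's theorem. For $j=J$ it follows from the bound $cT^2s_J^4$.

Define $f_j(x)=\E f_0(x+Y_0-X_0^j)$ and $\Phi_j(t)=f_j(X^j_{t/\ep})$. Then $\Phi_0=\Phi^\ep$, $\Phi_{J+1}=0$ and $\E[\Phi_j\mid X^{j+1}]=\Phi_{j+1}$. We claim that
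\begin{equation}\label{eq:flat}
|\nabla f_j(x)|\le c\,(|x|+s_j)^{q-1}.
\end{equation}
This is clear for $j=0$. For $j\ge1$ we have $f_j(x)=u(x,s_j^2)$, where $u(\cdot,t)$ is the convolution of $f_0$ with $\mathcal N(0,(\rho(0)-t)\mathrm{Id})$. The number $s_1^2<\rho(0)$ does not depend on $\ep$. On $\R^d\times[0,s_1^2]$, the function $u$ solves the backward heat equation and each of its derivatives is bounded. By the definition of $q$, the derivative $\partial_x^i\partial_t^lu(0,0)$ therefore vanishes whenever $|i|+2l<q$. Taylor's formula gives \eqref{eq:flat}.

\smallskip\noindent
\emph{Step 2: Removing one band.} Put $r_\ep=\log(1/\ep)$. Let $\tilde f_j$ be the composition of $f_j$ with the projection on the ball of radius $r_\ep s_j$ about the origin. Let $\tilde\Phi_j(t)=\tilde f_j(X^j_{t/\ep})$ and $h_j=\E[\tilde\Phi_j\mid X^{j+1}]$. By Jensen's inequality and the Gaussian tail bound,
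\[
\E\|h_j-\Phi_{j+1}\|_{L^1(\mu)}\le\E\|\tilde\Phi_j-\Phi_j\|_{L^1(\mu)}\le c\,Te^{-r_\ep^2/4}.
\]
By \eqref{eq:flat}, the Lipschitz constant of $\tilde f_j$ is at most $c(r_\ep s_j)^{q-1}$. Conditionally on $X^{j+1}$, estimate \eqref{eq:band} thus shows that $\tilde\Phi_j\in\cG(\delta_j,\delta_j)$, with
\[
\delta_j^2\le c\,r_\ep^{4q}\,T\ep\,2^{j(1-2q\gamma)}\le c\,r_\ep^{4q}\,T^{2-2\chi}\ep^{2\chi}.
\]
Since $1+h_j\ge\inf\psi/\bar\psi$, Corollary~\ref{cor:compare}(i) applies conditionally. It gives $\|L[\tilde\Phi_j]-L[h_j]\|_1\le c\delta_j$. We bound the two truncation errors by \eqref{eq:twoP} and sum over $j$. This yields
\[
\Delta^\ep(T)\le c\,(J+1)\big(r_\ep^{2q}\,T^{1-\chi}\ep^{\chi}+Te^{-r_\ep^2/4}\big),
\]
which tends to zero if $\alpha<\chi/(1-\chi)$.

\smallskip\noindent
\emph{Step 3: Detection by close pairs.} Since $H>1/2$, the covariance $\rho$ is the convolution of $H(2H-1)|u|^{-\gamma}$ with $\frac12e^{-|u|}$. Hence it is positive and comparable to $\varrho$. By Mehler's formula,
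\[
C=\sum_{i\ge q}c_i\,(\rho/\rho(0))^i,\qquad c_i\ge0,\quad c_q>0,\quad\sum_ic_i<\infty.
\]
Suppose that $\alpha>1$. Let $P$ be the number of cells $[i\ep,(i+1)\ep)\subset[0,T]$ which contain exactly two arrivals. Under $\PP_Z$ it is a sum of independent indicators, with mean
\[
(1+o(1))\,\frac{\ep^2}2\sum_i\beta(i\ep)^2\zeta_i^2,\qquad\zeta_i=\int_i^{i+1}(1+\phi_u)\,\dd u.
\]
The sequence $(\zeta_i^2)$ is bounded, stationary and mixing, and $\ep T\to\infty$. Chebyshev's inequality therefore gives $P/(\ep T)\to\frac12\beta_2\E\zeta_0^2$ in probability. For the homogenized queue the limit is $\frac12\beta_2$. As $C>0$, we have $\E\zeta_0^2>1$, and so $\Delta^\ep(T)\to1$. This settles the case $q\gamma\ge1/2$.

\smallskip\noindent
\emph{Step 4: Detection by the total count.} Suppose that $q\gamma<1/2$ and $\alpha>q\gamma/(1-q\gamma)$. Let $\Lambda=\int_0^T\Phi^\ep\dd\mu$, and let $\Lambda_q$ be its projection on the $q$th Wiener chaos. Mehler's formula shows that $\E\Lambda_q^2$ has order $T^2(T/\ep)^{-q\gamma}$, so that $\E\Lambda_q^2/T\to\infty$. It also gives
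\[
\E(\Lambda-\Lambda_q)^2\le c\,T\int_0^T\varrho(t/\ep)^{q+1}\dd t=o(\E\Lambda_q^2).
\]
The Carbery--Wright inequality \cite{CW} states that $\PP(|F|\le x(\E F^2)^{1/2})\le c\,q\,x^{1/q}$ for every nonzero polynomial $F$ of degree at most $q$ in Gaussian variables. It extends to $\Lambda_q$ by approximation in $L^2$. Hence $|\Lambda|/\sqrt T\to\infty$ in probability. Now the number of arrivals in $[0,T]$ is $\mu([0,T])+\Lambda+O_{\PP}(\sqrt T)$ for $N^\ep$, and $\mu([0,T])+O_{\PP}(\sqrt T)$ for $N$. It follows that $\Delta^\ep(T)\to1$.
\end{proof}

\subsection{Conclusion and open questions}

The standing hypothesis of \cite{LHTY} is that the ergodic averages of $\psi(Z)$ converge at a polynomial rate $\kappa$. The value of $\kappa$ has no effect on the limit obtained there. In the setting of Theorem~\ref{thm:rank} it has a precise meaning. When $q(1-H)<1/2$, the root mean square error of the average over $[0,t]$ has order $t^{-\kappa}$ with $\kappa=q(1-H)$. The exponent of the horizon is $2\kappa/(1-2\kappa)$ for $\kappa\le1/4$, and it equals $1$ for larger $\kappa$. Faster averaging thus stops improving the exponent at $\kappa=1/4$, well before the diffusive rate $1/2$ is reached.

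Two questions remain open. For $H\ge3/4$ and $\theta=0$ we have found only the exponent of the horizon, and only for the drift $b(x)=-x$. When $q\gamma<1/2$ we expect the limit in Theorem~\ref{thm:main}(iii) to persist, with a Hermite process of order $q$ in place of $B^H$. Also, our observer sees the whole path of the queue, which is why the service law plays no role. If the queue is recorded only at integer times, close pairs are no longer seen. The horizon is then at least of order $T_\ep$, and it would be interesting to determine it.

\end{document}
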